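# On the Dating Problem with Uneven and Misleading Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dating Problem of Standley and Roytman, a man searches a uniform pool for a woman in the top $\varepsilon$ fraction, and each date shows him a unit interval with a random offset. For uniform offsets they placed the optimal expected number of dates between $\Omega(1/\varepsilon)$ and $O(L/\varepsilon)$, where $L=\ln(1/\varepsilon)$. We show that arbitrarily small changes to the offset law, which the man knows, can break this upper bound or make this lower bound tight.

For every piecewise monotone, piecewise Hölder offset density with a jump, and every fixed error probability in $(0,1)$, we find the optimal cost with its leading constant. The cost has order $L/\varepsilon$ if the density somewhere jumps down to zero, and order $(L\ln L)/\varepsilon$ otherwise. The same holds with zero error if the density vanishes on the negative axis and jumps up at $0$. In a model where a date underrates the woman with probability $L^{-\gamma}$, with $1/\gamma$ not an integer, the zero-error cost is asymptotic to $\lceil 1/\gamma\rceil L/\varepsilon$. Finally, the factor $L$ is necessary for every positive Hölder-$\frac12$ density on $[0,1]$. We construct a nearly uniform density, Hölder of every smaller exponent, for which $O(1/\varepsilon)$ dates suffice.

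## Introduction

A man has an unlimited pool of women whose qualities are independent and uniform on $[0,1]$. A date with a woman of quality $q$ shows him the interval $[q-U,\,q-U+1]$. The offset $U$ is drawn afresh each time from a known density $f$. He makes one proposal, and he wants it to go to a woman of quality at least $Q=1-\varepsilon$.

It is convenient to work with the *deficit* $y=1-q$. A date then reveals $X=y+U$, and a woman is *good* if $y\le\varepsilon$. Let $T_\delta$ be the infimum of the expected number of dates over strategies that propose to a good woman with probability at least $1-\delta$. Strategies may be randomized and may return to earlier women. Throughout, $\delta\in[0,1)$ is fixed, $\varepsilon\to0$, and $L=\ln(1/\varepsilon)$.

Standley and Roytman [1] took $f$ uniform on $[0,1]$. They proved $T_0=\Omega(1/\varepsilon)$, by an argument that works for every $f$, and $T_0=O(L/\varepsilon)$. They suspected that the upper bound is tight and argued that the interval model is realistic. We determine how their bounds depend on the details of that model.

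Call $f$ *regular* if the line splits into finitely many intervals, on the interior of each of which $f$ is monotone and Hölder continuous with some exponent $\kappa\in(0,1]$. A regular density is bounded and has bounded variation. List its jumps as $x_1,x_2,\dots$, with left limits $h_j$ and right limits $g_j\ne h_j$. A jump with $g_j=0$ is a *cliff*. With $0\ln0=0$, define

$$b=\sum_{j:\,g_j=0}h_j,\qquad D=\sum_{j:\,g_j>0}\Big(h_j\ln\frac{h_j}{g_j}-h_j+g_j\Big).$$

Every term of $D$ is positive. Say that $f$ *permits certainty* if it vanishes on $(-\infty,0)$ and $f(0+)>0$. In that case a date with $X\le\varepsilon$ proves that the woman is good.

**Theorem 1:** Let $f$ be regular with at least one jump. Suppose that $\delta>0$ or that $f$ permits certainty.

(a) If $f$ has a cliff, then $T_\delta\sim\dfrac{1-\delta}{b}\cdot\dfrac L\varepsilon$.

(b) If $f$ has no cliff, then $T_\delta\sim\dfrac{1-\delta}{D}\cdot\dfrac{L\ln L}\varepsilon$.

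The uniform density has $b=1$, in agreement with the suspicion in [1]. Now replace its right edge by an arbitrarily steep ramp. Every date still gives a unit interval containing the true quality. Yet by part (b), no strategy achieves $O(L/\varepsilon)$, even if it may fail 99% of the time.

The next theorem says how many misleading dates that bound can tolerate. Suppose that with probability $p$ the woman has an off day. Her interval then lies wholly below her quality, missing it by a standard exponential distance. The offset density is

$$f_p(u)=(1-p)\mathbf 1_{[0,1]}(u)+p\,e^{1-u}\mathbf 1_{(1,\infty)}(u).$$

**Theorem 2:** Fix $\gamma>0$ with $1/\gamma$ not an integer, and put $r=\lceil1/\gamma\rceil$. The following hold for $f=f_p$, uniformly in $p$.

(a) If $0\le p\le L^{-\gamma}$, then $T_\delta\le(1-\delta+o(1))\,rL/\varepsilon$.

(b) If $L^{-\gamma}\le p\le\frac12$, then $T_\delta\ge(1-\delta-o(1))\,rL/\varepsilon$.

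The zero-error cost therefore climbs through the integer multiples of $L/\varepsilon$ as off days become more common. It also follows that, for $p=p(\varepsilon)\le\frac12$, the bound $O(L/\varepsilon)$ holds if and only if $p\le L^{-c}$ for some $c>0$ and all small $\varepsilon$.

In the other direction, a rough density can remove the logarithm.

**Theorem 3:** Consider densities that vanish outside $[0,1]$ and are positive and continuous on $[0,1]$.

(a) If $f$ is Hölder with exponent $\frac12$ on $[0,1]$, then $T_\delta\sim\dfrac{1-\delta}{f(1)}\cdot\dfrac L\varepsilon$.

(b) For each $\rho\in(0,\frac12]$ there is such a density with $T_0=\Theta(1/\varepsilon)$ that, on $[0,1]$, satisfies $|f-1|\le\rho$ and is Hölder with every exponent below $\frac12$.

The closest work after [1] concerns bandits. Exactly optimal searches are known for pools with two types of candidate [2, 3]. Aziz et al. [4] and Gong and Sellke [5] study top-quantile search in an unknown pool. The lower bound in [4] assumes finite Kullback–Leibler divergences and a strategy that is correct for every pool. Ours allows a strategy tailored to the one known pool.

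The factor $\ln L$ arises because the chance of rejecting a good woman must be shared among about $L$ scales. This is the idea behind the gap entropy of Chen and Li [6], and it is related to Farrell's iterated logarithm [7]. Their gap-entropy conjecture, which concerns finitely many Gaussian arms and holds up to constant factors, was recently proved [8, 9]. The Poisson behavior of likelihood ratios near a jump is classical [10], and our stopping rules are one-sided tests in the style of Wald [11]. To our knowledge, the dichotomy, the staircase and the smoothness threshold above are new.

## Strategy

The obvious approach is to keep the rule of [1], which rejects when an interval lies below a threshold $Q'>Q$. Without a cliff this can be very slow. For $f(u)=2(1-u)$ on $[0,1]$, a woman of deficit $y>\varepsilon$ is rejected with probability at most $y^2$ per date. Each woman then costs $\Omega(1/\varepsilon)$ dates on average, and the search costs $\Omega(1/\varepsilon^2)$.

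Our strategy accumulates evidence instead. An *alarm* consists of a bounded score function $\ell$ and a threshold $a>0$. It rings at the first date $k$ with the current woman at which $\ell(X_1)+\dots+\ell(X_k)\ge a$. The man runs many alarms on the same dates and rejects as soon as one rings.

The following version gives the upper bounds in Theorems 1, 2 and 3(a). In Theorem 3(a), the jumps are at $0$ and $1$, and we set $b=f(1)$ and $\kappa=\frac12$. Fix a small $\eta\in(0,\frac14)$ and put

$$a=(1+\eta)\ln L,\qquad K=(\ln L)^2,\qquad n=\lceil K/\varepsilon\rceil .$$

The *scales* are the numbers $t=t_0(1+\eta)^{-i}$, $i\ge0$, that are at least $K\varepsilon$. In Theorem 2 we take $t_0=1$. Otherwise $t_0$ is a small constant chosen in Lemma 2. There are three kinds of alarm, all with threshold $a$.

*Window alarms* (Theorems 1 and 3(a)). For real numbers $\lambda_j$, let

$$c_0=\sum_j g_j(e^{\lambda_j}-1),\qquad d=\sum_j\lambda_jh_j-c_0 .$$

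The supremum of $d$ is $D$ if there is no cliff and is infinite otherwise. In the first case take $\eta<D/4$ and fix the $\lambda_j$ so that $d\ge D-\eta$. In the second, fix them so that $d\ge1$. At each scale $t$ use the score

$$\ell_t=\sum_j\lambda_j\mathbf 1_{(x_j,\,x_j+t]}-(c_0+\eta)t .$$

*A coarse alarm* (Theorems 1 and 3(a)). Let $F$ be the distribution function of $U$, let $x_*$ be its smallest median, and put $c_*=\frac12-F(x_*-t_0)>0$. Use the score

$$\ell_*=2c_*\big(\mathbf 1_{(x_*,\infty)}-\tfrac12-\tfrac{c_*}2\big).$$

*Strike alarms* (Theorems 1(a), 2 and 3(a)). These have score $\lambda\mathbf 1_{S_t}-t$. A date in $S_t$ is called a *strike*. The parameters, including two constants $\beta$ and $r$ used in the analysis, are as follows.

| | Theorems 1(a) and 3(a) | Theorem 2 |
|---|---|---|
| Scales used | $t\le L^{-3/\kappa}$ | all |
| $S_t$ | $\bigcup_{j:\,g_j=0}(x_j+\varepsilon,\,x_j+t]$ | $(1+\varepsilon,\,1+t]$ |
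| $\lambda$ | $2\ln L$ | $\gamma\ln L$ |
| $\beta$ | $b$ | $1$ |
| $r$ | $1$ | $\lceil1/\gamma\rceil$ |

In Theorem 2 we take $\eta$ small enough that $r\gamma\ge(1+\eta)^2$. Then $r\lambda\ge(1+\eta)a$ in both columns.

If no alarm has rung after $n$ dates, the man makes a final check. If $f$ permits certainty, he proposes when some date had $X\le\varepsilon$. Otherwise he counts the dates in $(x_1+(1-\eta)\varepsilon,\;x_1+\varepsilon]$ and proposes when the count is closer to $\eta Kg_1$ than to $\eta Kh_1$. If the check fails, he moves to a new woman.

## Analysis

Write $P_y$ and $E_y$ for probability and expectation over the dates with a woman of deficit $y$. Implied constants may depend on $f$ and on fixed parameters such as $\eta$. They do not depend on $\varepsilon$, the scale, the deficit, or the $p$ of Theorem 2. We use Hoeffding's lemma in the form $Ee^Z\le\exp(EZ+w^2/8)$ for $Z$ confined to an interval of length $w$.

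We begin with the cost of the strategy. Call an alarm *safe* if $E_\theta e^{\ell(X)}\le1$ for every $\theta\in[0,\varepsilon]$.

**Lemma 1:** A safe alarm rings for a good woman with probability at most $e^{-a}$. If $|\ell|\le B$ and $E_y\ell\ge\mu>0$, the ringing time $\tau$ satisfies $E_y\tau\le(a+B)/\mu$.

**Proof:** For a good woman, the exponential of the running score is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives the first claim. The running score at time $\min(\tau,k)$ is at most $a+B$, so Wald's identity gives $\mu E_y\min(\tau,k)\le a+B$. Let $k\to\infty$. ∎

**Lemma 2:** If the constant $t_0$ is small enough, then for all small $\varepsilon$ the window alarms and the coarse alarm are safe. Moreover, $E_y\ell_t\ge(d-2\eta)t$ for $y\in[t,2t]$, and $E_y\ell_*\ge c_*^2$ for $y\ge t_0$.

**Proof:** For small $t_0$ the windows $W_j=(x_j,x_j+t]$ are disjoint, and

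$$P_y(X\in W_j)=\int_{x_j-y}^{x_j+t-y}f .$$

For $y\in[t,2t]$, the range of integration lies in $[x_j-2t,x_j]$. For $y=\theta\le\varepsilon$, all but a fraction $1/K$ of it lies in $[x_j,x_j+t]$. By taking $t_0$ and $\varepsilon$ small, we can thus make $P_y(X\in W_j)/t$ as close as we like to $h_j$ in the first case and to $g_j$ in the second. This gives the bound on $E_y\ell_t$, and also

$$E_\theta e^{\ell_t}=e^{-(c_0+\eta)t}\Big(1+\sum_jP_\theta(X\in W_j)(e^{\lambda_j}-1)\Big)\le e^{-(c_0+\eta)t}\big(1+(c_0+\eta)t\big)\le1 .$$

For the coarse alarm, $P_\theta(X>x_*)\le\frac12+\frac{c_*}4$ when $\varepsilon$ is small. Hence $E_\theta\ell_*\le-c_*^2/2$, and Hoeffding's lemma gives safety. For $y\ge t_0$ we have $P_y(X>x_*)\ge\frac12+c_*$, so $E_y\ell_*\ge c_*^2$. ∎

**Lemma 3:** Under the hypotheses of Theorem 1(a), 2(a) or 3(a), the strike alarms are safe for small $\varepsilon$. For $y\in[t,2t]\cap[0,1]$, the one at scale $t$ rings in expected time at most $(r+o(1))/(\beta t)$.

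**Proof:** For a good woman, a strike has probability $O(t^{1+\kappa})=O(tL^{-3})$ in the first column of the table, and at most $pt$ in the second. Both are at most $te^{-\lambda}$. Therefore $E_\theta e^\ell\le e^{-t}(1+t)\le1$.

For $y$ as stated, a strike has probability $\pi=(\beta+o(1))(t-\varepsilon)=(\beta+o(1))t$. The alarm can ring only at a strike. Let $I$ be the number of strikes it takes. The gaps between strikes are independent geometric variables, so Wald's identity gives $E_y\tau=E_yI/\pi$.

For $i\ge r$, the inequality $r\lambda\ge(1+\eta)a$ gives $i\lambda-a\ge i\lambda\eta/2$. So if $I>i$, the $i$th strike comes after date $k_i=\lfloor i\lambda\eta/(2t)\rfloor$. Since $\lambda\to\infty$, for small $\varepsilon$ we have

$$P_y(I>i)\le P\big(\mathrm{Bin}(k_i,\pi)<i\big)\le2^i(1-\pi/2)^{k_i}\le\big(2e^{-\beta\lambda\eta/16}\big)^i .$$

The sum over $i\ge r$ is $o(1)$. Hence $E_yI\le r+o(1)$. ∎

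**Lemma 4:** The upper bounds in Theorems 1, 2(a) and 3(a) hold.

**Proof:** Define $(m,t_1)$ to be $((\ln L)/D,\;t_0)$ in Theorem 1(b), $(1/b,\;L^{-3/\kappa})$ in Theorems 1(a) and 3(a), and $(r,1)$ in Theorem 2. For $2K\varepsilon<y\le t_0$, the largest scale $t\le y$ satisfies $t\ge y/(1+\eta)$. Lemmas 1–3 give the following bounds, where the constant in $O(\eta)$ does not depend on $\eta$.

| Deficit | Expected dates with this woman, at most | Integral over $y$, at most |
|---|---|---|
| $y\le2K\varepsilon$ | $n$ | $O(K^2)$ |
| $2K\varepsilon<y\le t_1$ | $(1+O(\eta)+o(1))\,m/y$ | $(1+O(\eta)+o(1))\,mL$ |
| $t_1<y\le1$ | $O((\ln L)/y)$ | $O((\ln L)^2)$ |

A new woman therefore costs at most $(1+O(\eta)+o(1))mL$ dates in expectation.

There are $O(L)$ alarms, so a good woman sets one off with probability $O(Le^{-a})=o(1)$. A woman with $y\le(1-\eta)\varepsilon$ fails the final check with probability $e^{-\Omega(K)}$. For the first kind of check, this is because each date has $X\le\varepsilon$ with probability $\Omega(\varepsilon)$. For the second, the count is binomial with mean $\eta K(g_1+o(1))$, and Bernstein's inequality applies. So a new woman is good and receives the proposal with probability at least $(1-\eta-o(1))\varepsilon$.

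The first kind of check never accepts a bad woman. Consider the second. For $\varepsilon<y\le2K\varepsilon$, the count has mean $\eta K(h_1+o(1))$, so she passes with probability $e^{-\Omega(K)}$. For $y>2K\varepsilon$, Lemma 2 supplies a uniformly bounded score with mean $\Omega(y)$ and variance $O(y)$. Since $ny\ge2K^2$ and $a=o(K^2)$, Bernstein's inequality shows that she survives $n$ dates with probability $e^{-\Omega(ny)}$. So a new woman is bad and receives the proposal with probability at most

$$2K\varepsilon e^{-\Omega(K)}+O(1/n)=o(\varepsilon).$$

Successive women are independent trials. The search thus costs at most $(1+O(\eta)+o(1))mL/\varepsilon$ dates. Its error probability is $o(1)$, and is zero if $f$ permits certainty. If $\delta>0$, the man skips the search with probability $(1-\eta)\delta$ and proposes at once. Letting $\eta\to0$ completes the proof. ∎

We turn to lower bounds. The densities in Theorems 1, 2 and 3(a) satisfy

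$$H(t):=\tfrac12\int\big(\sqrt{f(x)}-\sqrt{f(x-t)}\big)^2dx\le Ct\qquad(0<t\le1).\tag{1}$$

Indeed, if $f$ has total variation $V$, then $H(t)\le\frac12\int|f(x)-f(x-t)|\,dx\le Vt/2$. For $f_p$ with $p\le\frac12$ we have $V\le2$. In Theorem 3(a), the integrand is $O(t)$ on $[t,1]$ and is bounded on the two remaining intervals of length $t$.

The laws of $k$ dates at deficits $y$ and $y'$ have Hellinger affinity $(1-H)^k$, where $H=H(|y-y'|)$. Their total variation distance is therefore at most $\sqrt{1-(1-H)^{2k}}$. For every event $G$ determined by $k$ dates, this gives

$$|P_y(G)-P_{y'}(G)|\le\sqrt{2Ck\,|y-y'|}.\tag{2}$$

Put $\alpha=(\ln L)^4/L$ and $\mathcal R=[\varepsilon L^{10},\,L^{-10}]$. Call a stopping time $\tau$ for one woman's dates *cautious at $t$* if

$$P_0(\tau\le L/t)\le\alpha .$$

The next lemma reduces the whole search to a test between two deficits. A strategy may discard most of the good women it meets, but we show that a useful one must still be cautious at almost every scale.

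**Lemma 5:** Assume (1), and let $0<m\le L$. Suppose that for every $t\in\mathcal R$, every $\tau$ that is cautious at $t$ has $E_t\tau\ge m/t$. Then

$$T_\delta\ge(1-\delta-o(1))\,mL/\varepsilon,$$

where the $o(1)$ depends only on $C$ and $\varepsilon$.

**Proof:** Draw in advance an infinite sequence of date results for each woman. Single out one woman, and condition on all the other sequences and on the strategy's random choices. Her deficit is still uniform. The total number $N$ of dates she receives is now a stopping time for her own sequence. If $A$ is the event that she receives the proposal, then $A\cap\{N\le k\}$ is determined by her first $k$ results. Both facts follow by simulating the strategy until it asks for her next result.

We will show, uniformly over the conditioning, that

$$P(A,\;y\le\varepsilon)\le\frac{P(A)}L+(1+o(1))\frac{\varepsilon\,EN}{mL}.\tag{3}$$

Averaging (3) and summing over all women gives $1-\delta\le1/L+(1+o(1))\varepsilon T/(mL)$, where $T$ is the strategy's expected cost. This proves the lemma.

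Either $N$ is identically $0$, or $N\ge1$ always. In the first case $P(A,y\le\varepsilon)=\varepsilon P(A)$, and (3) holds. So assume $N\ge1$. Put $n_0=\lceil1/(\varepsilon L^8)\rceil$, $s_k=P_0(N>k)$ and $s=s_{n_0}$. We first prove

$$EN\ge(1-o(1))\,s\,mL.\tag{4}$$

This is immediate if $s\le L^{-2}$, so suppose that $s>L^{-2}$. The numbers $z_k=\ln(s_{k-1}/s_k)$, for $1\le k\le n_0$, are nonnegative and sum to at most $2\ln L$. For $t\in\mathcal R$ define

$$u=\lfloor L^{-8}/t\rfloor,\qquad v=u+\lfloor L/t\rfloor,\qquad Z(t)=\sum_{u<k\le v}z_k .$$

Note that $v\le2L/t\le n_0$. A given $k$ contributes to $Z(t)$ only when $L^{-8}/k<t\le2L/k$. Hence

$$\int_{\mathcal R}Z(t)\,\frac{dt}t\le2\ln L\cdot\ln(2L^9)\le20(\ln L)^2 .$$

Call $t$ *quiet* if $Z(t)\le(\ln L)^3/L$. In the measure $dt/t$, the set $\mathcal R$ has size $L-20\ln L$, and its non-quiet part has size at most $20L/\ln L$. The quiet values therefore have size $(1-o(1))L$.

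Fix a quiet $t$. Then

$$P_0(N\le v\mid N>u)=1-e^{-Z(t)}\le\alpha/\ln L .$$

Given a history of $u$ dates with $N>u$, the remaining time $N-u$ is a stopping time for the later dates. Let $G$ be the set of such histories for which it is cautious at $t$. Markov's inequality gives $P_0(G)\ge(1-1/\ln L)s_u$. By (2), and because $s_u\ge s>L^{-2}$,

$$P_t(G)\ge P_0(G)-O(L^{-4})\ge(1-o(1))s .$$

Under $P_t$ the later dates are independent of the history. The hypothesis of the lemma thus gives $E_tN\ge(1-o(1))sm/t$. Integrating over the quiet $t$ proves (4).

Finally, take $\theta\in[0,\varepsilon]$ and $y'\in[0,L\varepsilon]$. Two applications of (2) with $k=n_0$ give

$$P_\theta(A)\le P_\theta(A,\,N\le n_0)+P_\theta(N>n_0)\le P_{y'}(A)+s+O(L^{-3}).$$

Averaging over $y'$ and integrating over $\theta$, we obtain

$$P(A,\;y\le\varepsilon)\le P(A)/L+\varepsilon s+O(\varepsilon L^{-3}).$$

Bound the middle term by (4). The last term is $o(\varepsilon EN/(mL))$, because $EN\ge1$ and $m\le L$. This proves (3). ∎

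It remains to bound cautious stopping times. Let

$$\Lambda_k=\prod_{i\le k}\frac{f(X_i-t)}{f(X_i)},$$

which under $P_t$ lies in $(0,\infty]$ almost surely. We have $P_t(\tau\le k,\,\Lambda_k\le M)\le MP_0(\tau\le k)$. So if $\tau$ is cautious at $t$ and $k\le L/t$, then

$$P_t(\tau>k)\ge P_t(\Lambda_k\le M)-M\alpha .\tag{5}$$

The estimates below are uniform over $t\in\mathcal R$ and over the stated ranges of $k$.

**Lemma 6:** Let $f$ be regular, $t\in\mathcal R$, and $k\le(\ln L)^2/t$. With $P_t$-probability $1-o(1)$, the dates outside the windows $W_j=(x_j,x_j+t]$ contribute at most

$$kt\Big(\sum_j(g_j-h_j)+o(1)\Big)+1$$

to $\ln\Lambda_k$.

**Proof:** Write $\tilde f(x)=f(x-t)$. Let $\mathcal O$ be the complement of the windows, and put $\Delta=\int_{\mathcal O}(\sqrt f-\sqrt{\tilde f})^2$. For $x\in\mathcal O$ there is no jump in $(x-t,x)$, so $|f-\tilde f|=O(t^\kappa)$ almost everywhere on $\mathcal O$.

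Set $\zeta=t^{\kappa/2}$. Where $\max(f,\tilde f)>\zeta$, the integrand is at most $|f-\tilde f|^2/\zeta=O(\zeta)|f-\tilde f|$. This part contributes $O(\zeta t)$. Elsewhere the integrand is at most $|\min(f,\zeta)-\min(\tilde f,\zeta)|$. By piecewise monotonicity, $\min(f,\zeta)$ has total variation $O(\zeta)$, so this part also contributes $O(\zeta t)$. Thus $\Delta=O(t^{1+\kappa/2})$ and $k\Delta=o(1)$.

Let $\xi_i=\sqrt{f(X_i)/\tilde f(X_i)}-1$ if $X_i\in\mathcal O$, and let $\xi_i=0$ otherwise. Then $E_t\xi_i^2\le\Delta$, and

$$-2E_t\xi_i=\int_{\mathcal O}\tilde f-\int_{\mathcal O}f+\Delta=t\Big(\sum_j(g_j-h_j)+o(1)\Big).$$

By Markov's and Chebyshev's inequalities, with probability $1-o(1)$ we have both $\sum\xi_i^2\le\frac14$ and $|\sum\xi_i-kE_t\xi_1|\le\frac14$. On this event every $|\xi_i|\le\frac12$, so $\ln(1+\xi_i)\ge\xi_i-\xi_i^2$. The contribution in question is therefore

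$$-2\sum\ln(1+\xi_i)\le-2kE_t\xi_1+1 .\qquad∎$$

**Lemma 7:** The lower bounds in Theorems 1, 2(b) and 3(a) hold.

**Proof:** Let $\tau$ be cautious at $t\in\mathcal R$.

*Theorem 1(b).* Fix $\eta\in(0,\frac12)$ and take $k=\lfloor(1-2\eta)(\ln L)/(Dt)\rfloor$. The number $\nu_j$ of dates in $W_j$ is binomial with mean $kt(h_j+o(1))$. Since $kt\to\infty$, we have $\nu_j=kt(h_j+o(1))$ with probability $1-o(1)$.

Every $g_j$ is positive. A date in $W_j$ contributes $\ln(h_j/g_j)+o(1)$ to $\ln\Lambda_k$ if $h_j>0$, and a negative amount if $h_j=0$. Adding the bound of Lemma 6, with probability $1-o(1)$ we get

$$\ln\Lambda_k\le kt(D+o(1))+1\le(1-\eta)\ln L .$$

By (5) with $M=L^{1-\eta}$, we have $P_t(\tau>k)=1-o(1)$. Lemma 5 thus applies with $m=(1-2\eta-o(1))(\ln L)/D$. Let $\eta\to0$.

*Theorem 1(a).* Fix a large constant $w$ and consider $k\le w/t$. With probability $e^{-bkt}+o(1)$, none of the first $k$ dates falls in the window of a cliff. The other window counts have bounded means, so they are at most $\sqrt{\ln L}$ with probability $1-o(1)$. When these events and the event of Lemma 6 all occur, $\ln\Lambda_k\le O(\sqrt{\ln L})$.

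Taking $M=\sqrt L$ in (5) gives $P_t(\tau>k)\ge e^{-bkt}-o(1)$. Summing over $k$,

$$t\,E_t\tau\ge\frac{1-e^{-bw}}b-o(1).\tag{6}$$

Apply Lemma 5 and let $w\to\infty$.

*Theorem 3(a).* Again let $k\le w/t$. The event $G$ that no date among the first $k$ exceeds $1$ has probability $e^{-f(1)kt}+o(1)$. Use the identity $\tilde f^2/f=(\tilde f-f)^2/f+2\tilde f-f$, with $\tilde f$ as in Lemma 6. The Hölder condition and the positivity of $f$ give

$$E_t[\Lambda_k\mathbf 1_G]=\Big(\int_t^1\frac{\tilde f^2}{f}\Big)^k\le(1+O(t))^k=O(1).$$

By Markov's inequality, $P_t(\Lambda_k\le\sqrt L)\ge P_t(G)-o(1)$. So (6) holds with $b=f(1)$, and we finish as before.

*Theorem 2(b).* The ratio $f_p(x-t)/f_p(x)$ equals $1$ on $[t,1]$, is at most $e^t/p$ on $(1,1+t]$, and equals $e^t$ beyond $1+t$. Let $\nu$ count the dates in $(1,1+t]$ among the first $k\le w/t$. Then $\Lambda_k\le e^wL^{\gamma\nu}$, and $\nu$ is stochastically at most $\mathrm{Bin}(k,t)$.

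Take $M=e^wL^{\gamma(r-1)}$. Since $\gamma(r-1)<1$, we have $M\alpha=o(1)$. Summing (5) over $k$ and using the Poisson approximation to the binomial, we get

$$t\,E_t\tau\ge\int_0^w\sum_{i=0}^{r-1}\frac{e^{-x}x^i}{i!}\,dx-o(1).$$

The integral tends to $r$ as $w\to\infty$. Lemma 5 completes the proof. ∎

Lemmas 4 and 7 prove Theorems 1, 2 and 3(a). For Theorem 3(b) we use a Weierstrass series. Its fine oscillations let the man detect a deficit $y$ in far fewer than $1/y$ dates.

**Lemma 8:** For $\rho\in(0,\frac12]$, the density

$$f(u)=1+\sum_{j\ge1}A_j\cos(2\pi2^ju)\quad(0\le u\le1),\qquad A_j=\frac\rho9\,j\,2^{-j/2},$$

has the properties stated in Theorem 3(b).

**Proof:** Since $\sum j2^{-j/2}<9$, we have $|f-1|\le\rho$. The cosines integrate to zero, so $f$ is a density. For $0<\kappa<\frac12$,

$$|f(u)-f(u')|\le2\pi|u-u'|^\kappa\sum_jA_j2^{\kappa j},$$

and the series converges.

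By orthogonality, $E_y\cos(2\pi2^jX)=\frac12A_j\cos(2\pi2^jy)$. For each $j\ge1$ with $2^{-j}\ge6\varepsilon$, use an alarm with threshold $\ln(4j^2)$ and score

$$\ell^{(j)}(x)=\frac{A_j}4\Big(\frac{A_j}8-\cos(2\pi2^jx)\Big).$$

For a good woman the cosine has mean at least $A_j/4$, so the score has mean at most $-A_j^2/32$. Its range has length $A_j/2$, so the alarm is safe by Hoeffding's lemma. She therefore sets off some alarm with probability at most $\sum1/(4j^2)<0.42$.

The man rejects when an alarm rings or when a date has $X>1+\varepsilon$. The latter never happens for a good woman. After $\lceil12/\varepsilon\rceil$ dates without a rejection, he proposes if some date had $X\le\varepsilon$, and otherwise moves on. He never proposes to a bad woman.

For $y\in[2^{-j-2},2^{-j-1}]$ the cosine has nonpositive mean, so $E_y\ell^{(j)}\ge A_j^2/32$. By Lemma 1, these deficits contribute at most

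$$2^{-j-2}\cdot\frac{32\,(1+\ln(4j^2))}{A_j^2}=\frac{648\,(1+\ln(4j^2))}{\rho^2j^2}$$

to the expected cost of a new woman. These intervals cover $[3\varepsilon,\frac14]$, and the series over $j$ converges. Deficits below $3\varepsilon$ contribute at most $39$. For small $\varepsilon$, a deficit above $\frac14$ produces $X>1+\varepsilon$ with probability at least $\frac1{16}$ per date. A new woman thus costs $O(1)$ dates.

If $y\le\varepsilon/2$, each date has $X\le\varepsilon$ with probability at least $\varepsilon/4$. Such a woman receives the proposal with probability at least $1-0.42-e^{-3}>\frac12$. Each new woman therefore ends the search with probability at least $\varepsilon/4$, and $T_0=O(1/\varepsilon)$. The lower bound $\Omega(1/\varepsilon)$ is that of [1]. ∎

## Data

The table evaluates the theorems for several densities that permit certainty. Its entries are proved asymptotics; no simulation was used. In the first four rows, every interval contains the true quality.

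| Offset density | Theorem | Asymptotic value of $T_0$ |
|---|---|---|
| Rough density of Lemma 8 | 3(b) | $\Theta(1/\varepsilon)$ |
| Uniform on $[0,1]$ | 1(a) | $L/\varepsilon$ |
| Proportional to $\min\{1,(1-u)/\rho\}$ on $[0,1]$, fixed $\rho\in(0,1)$ | 1(b) | $(1-\rho/2)(L\ln L)/\varepsilon$ |
| $2(1-u)$ on $[0,1]$ | 1(b) | $(L\ln L)/(2\varepsilon)$ |
| $e^{-u}$ on $[0,\infty)$ | 1(b) | $(L\ln L)/\varepsilon$ |
| Off days, $p=L^{-2}$ | 2 | $L/\varepsilon$ |
| Off days, $p=L^{-2/3}$ | 2 | $2L/\varepsilon$ |
| Off days, $p=L^{-2/5}$ | 2 | $3L/\varepsilon$ |
| Off days, fixed $p\in(0,\frac12]$ | 1(b) | $\dfrac{L\ln L}{\varepsilon\,\big(p+(1-p)\ln\frac{1-p}p\big)}$ |

## Merits, Limitations, and Open Problems

The first three rows of the table have three different orders of growth, although their densities can be made arbitrarily close in $L^1$. In each setting of our theorems, returning to earlier women does not improve the stated asymptotics. In Theorems 1 and 3(a), certainty is also free to leading order whenever the density permits it. An error allowance $\delta$ saves only the factor $1-\delta$ that comes from sometimes not searching at all.

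The results are asymptotic, and $\ln L$ grows very slowly, so they need not predict the cost at moderate $\varepsilon$. They assume that $f$ is known. Theorem 1 does not cover densities without jumps, such as the Gaussian.

The Hölder condition in Theorem 1 cannot simply be dropped. The density proportional to $1/\ln\ln\ln\frac{100}{1-u}$ on $[0,1)$ is monotone there and has no cliff. Yet the rule of [1], with $Q'=(1+Q)/2$, ends the courtship of a woman of deficit $y$ with probability $\Omega((y+\varepsilon)/\ln\ln L)$ per date. It therefore costs only $O((L\ln\ln L)/\varepsilon)$. A single formula covering all densities of bounded variation remains open.

So does the shape of the steps in Theorem 2. At $p=L^{-1/r}$ with $r$ a positive integer, our bounds place $\varepsilon T_0/L$ between $r-o(1)$ and $r+1+o(1)$, and we have not determined its limit.
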